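\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\rt}{\widehat{\operatorname{rt}}}
\newcommand{\frt}{\widehat{\operatorname{frt}}}
\newcommand{\lft}{\widehat{\operatorname{left}}}
\newcommand{\Hull}{\textsc{Hull}}

\title{Rounding Can Make Quickhull Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In exact arithmetic, planar Quickhull takes at most quadratic time because its subproblems are disjoint. We show that the floating point Quickhull of Koopman and Scholz makes $\Omega(1.27^n)$ recursive calls on $n$ adversarial points, given $O(\log n)$ bits of precision and exponent. In double precision, $128$ points cause more than $10^{13}$ calls. Giving each point only to the first subproblem that accepts it restores the quadratic bound, but can lose half of the digits: on inputs of bounded size, the worst-case forward error becomes $\Theta(\sqrt\epsilon)$ for machine precision $\epsilon$.
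\end{abstract}

\section{Introduction}

Quickhull~\cite{Eddy,Bykat,Barber} builds the convex hull $CH(P)$ of a finite set $P\subseteq\mathbb R^2$ by repeatedly replacing an edge $ab$ with two edges $ar$ and $rb$, where $r$ is the point farthest outside $ab$. It then recurses on the points outside each new edge. No point lies outside both, and this is why the runtime is $O(|P|^2)$.

Koopman and Scholz~\cite{KS} recently analysed what rounding does to the output of Quickhull, and obtained a forward error bound of $O(|P|^2\epsilon)$. They discuss its runtime in terms of the bounds for exact arithmetic. However, their algorithm selects the two subproblems with two separately rounded tests, and a point may pass both. We call such a point \emph{contested}. As far as we know, nobody has asked what contested points cost. It turns out that keeping them twice can cost exponential time, and that keeping them once can cost half of the precision.

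We work with the tests of~\cite{KS}, evaluated in binary floating point arithmetic with rounding to nearest. Our results are as follows.

\begin{itemize}
\item We construct inputs on which the algorithm of~\cite{KS} makes $\Omega(1.27^{|P|})$ recursive calls. They need $O(\log|P|)$ bits of precision and span $O(|P|\log|P|)$ binary orders of magnitude. The bound holds for every order of the input, even if farthest points are found exactly (Theorem~\ref{thm:exp}).
\item We give five points on which the obvious repair, assigning a contested point to the edge $ar$ only, has a forward error of at least $\sqrt\epsilon/5$ (Theorem~\ref{thm:five}).
\item We show that the square root is the right order. However contested points are treated, the forward error is at most $16\sqrt{\ell\epsilon}$, where $\ell$ is the depth of the comparison tree that finds a farthest point (Theorem~\ref{thm:upper}).
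\end{itemize}

Both problems can be avoided by the classical device of splitting the points by coordinate, as we check in Subsection~\ref{sec:discussion}.

\section{Background}

\subsection{Quickhull}

For vectors $X,Y$ we write $X\times Y=X_xY_y-X_yY_x$. The \emph{height} of a point $z$ over a directed edge $ab$ is $(b-a)\times(z-a)/\|b-a\|$. It is positive if $z$ lies to the left of $ab$.

Quickhull needs two tests. The \emph{side test} $\rt(a,u,b)$ asks whether $u$ lies to the left of $ab$. If it returns true, we say that $u$ \emph{passes} $ab$. The \emph{comparison} $\frt(a,b,u,u')$ asks whether $u$ is higher over $ab$ than $u'$.

A \emph{reduction} is a binary tree of comparisons whose leaves are the points of a set $S$. Each inner node receives two points $u,u'$, and keeps $u$ if $\frt(a,b,u,u')$ is true and $u'$ otherwise. The point kept at the root is the \emph{pivot}. The sequential, blocked and pairwise searches of~\cite{KS} are all reductions. A point that wins against every other point, in both argument orders, is the pivot of every reduction.

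Algorithm~\ref{alg} is Algorithm~4.1 of~\cite{KS}. We have only moved the choice of the pivot from the caller into the call, fixed a way of breaking ties for $p$ and $q$, and written the output as a list.

\begin{algorithm}[ht]
\caption{Floating point Quickhull.}\label{alg}
\begin{algorithmic}[1]
\State Let $p,q$ be the lexicographically smallest and largest points of $P$.
\State $S_1:=\{u\in P\mid\rt(p,u,q)\}$, \quad $S_2:=\{u\in P\mid\rt(q,u,p)\}$.
\State Output $p$, \Call{Hull}{$S_1,p,q$}, $q$, \Call{Hull}{$S_2,q,p$}.
\Function{Hull}{$S,a,b$}
\If{$S\neq\emptyset$}
\State Let $r$ be the pivot of a reduction of $S$ over $ab$.
\State $S_1:=\{u\in S\mid\rt(a,u,r)\}$, \quad $S_2:=\{u\in S\mid\rt(r,u,b)\}$.
\State Output \Call{Hull}{$S_1,a,r$}, $r$, \Call{Hull}{$S_2,r,b$}.
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

The \emph{first-match variant} removes the points of $S_1$ from $S_2$ in lines 2 and 7. This is what results from writing the partition as \texttt{if} \dots\ \texttt{else if}.

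\subsection{Numerical Robustness}

Floating point numbers have $t\ge20$ significant bits, and $\epsilon=2^{-t}$. The numbers in $[1,2)$ are therefore spaced $2\epsilon$ apart. We write $\fl$ for rounding to nearest, ties to even, and put $\gamma_3=3\epsilon/(1-3\epsilon)$. We assume that there is no overflow or underflow, and verify this when we specialise to double precision, where $t=53$.

For differences $X,Y$ of input points, define
\[
\lft(X,Y)\ :\iff\ \fl\bigl(\fl(X_x)\fl(Y_y)\bigr)>\fl\bigl(\fl(X_y)\fl(Y_x)\bigr).
\]
Since rounding commutes with negation, the tests of~\cite{KS} are
\[
\rt(a,u,b)=\lft(b-a,u-a),\qquad \frt(a,b,u,u')=\lft(b-a,u-u').
\]
An endpoint of an edge never passes that edge, because the two products are then equal. The sets therefore shrink along every branch of the recursion, and Algorithm~\ref{alg} makes $O(2^{|P|})$ calls. In the first-match variant the sets at each depth are disjoint, so its runtime is $O(|P|^2)$.

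Let $\hat H\subseteq P$ be the set of points that are output, and let $M$ be the largest absolute value of an input coordinate. We use the scaled Hausdorff distance of~\cite{KS}, and define the \emph{forward error} as the Hausdorff distance between $CH(\hat H)$ and $CH(P)$, divided by $M$. By convexity it equals
\[
\max_{u\in P}\ d\bigl(u,CH(\hat H)\bigr)/M.
\]

\section{Geometric Tests}

Both tests can only go wrong on nearly parallel vectors. Lemma~\ref{lem:test} is the usual error bound for a $2\times2$ determinant, compare~\cite{Shewchuk}.

\begin{lemma}\label{lem:test}
If $\lft(X,Y)$ differs from the truth value of $X\times Y>0$, then
\begin{equation}\label{eq:test}
|X\times Y|\le\gamma_3\bigl(|X_xY_y|+|X_yY_x|\bigr).
\end{equation}
In particular, $|X\times Y|\le\gamma_3\|X\|\,\|Y\|$.
\end{lemma}

\begin{proof}
Each computed product involves three roundings, so its relative error is at most $\gamma_3$~\cite[Lemma~3.1]{Higham}. This gives~\eqref{eq:test}. The last claim is the Cauchy--Schwarz inequality.
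\end{proof}

Our examples lie close to the diagonal, so we magnify the distance to it by writing
\[
\langle x,e\rangle:=(x,\ x+\epsilon e).
\]
The \emph{slope} between $z=\langle x,e\rangle$ and $z'=\langle x',e'\rangle$ is $\sigma(z,z')=(e'-e)/(x'-x)$. Lemma~\ref{lem:gap} lets us ignore rounding whenever two slopes are well separated.

\begin{lemma}\label{lem:gap}
Let $a_x\neq b_x$ and $z_x<z'_x$. Suppose that $\sigma(a,b)$ and $\sigma(z,z')$ are at most $1/(4\epsilon)$ in absolute value and differ by at least $8$. Then $z$ and $z'$ are compared correctly over $ab$, in both argument orders.

If $a_x<b_x$, the point $z'$ is the higher one exactly when $\sigma(z,z')>\sigma(a,b)$. If $a_x>b_x$, it is the higher one exactly when $\sigma(z,z')<\sigma(a,b)$. For $z=a$, this decides whether $z'$ passes $ab$.
\end{lemma}

\begin{proof}
For $X=b-a$ and $Y=z'-z$ we have
\[
X\times Y=\epsilon X_xY_x\bigl(\sigma(z,z')-\sigma(a,b)\bigr),
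\]
which gives the signs. Its absolute value is at least $8\epsilon|X_xY_x|$. The right side of~\eqref{eq:test} is at most $\frac52\gamma_3|X_xY_x|$, which is smaller.
\end{proof}

\section{Runtime of Quickhull}

A single contested point does little harm. To obtain exponential growth, we make all remaining points contested at once, and steer both copies back to a smaller instance of the same configuration.

\subsection{Adversarial Input}

Fix $N\ge16$, let $L=\lceil\log_2(8N^2)\rceil$ and $\rho=2^{-L}$, and assume $t\ge3L$. Then
\[
\rho\le\frac1{8N^2}\le2^{-11},\qquad\epsilon\le\rho^3.
\]
Let $\delta_k=2\epsilon\rho^k$, the spacing of the floating point numbers in $[\rho^k,2\rho^k)$. For $1\le k\le N$ put
\[
\mu_k=\tfrac43\rho^k,\qquad s_k=24(N+1-k),\qquad\kappa_k=16(N+1-k),\qquad c_k=3k-2,
\]
\[
\alpha_k=\Bigl(\Bigl\lfloor\frac{\mu_k}{\delta_{k-1}}\Bigr\rfloor+\frac12\Bigr)\delta_{k-1}-\delta_k,
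\qquad\beta_k=\fl(c_k\rho\mu_k).
\]
The input $P$ consists of the $2N$ points
\begin{align*}
a_k&=\langle-\alpha_k,\,-s_k\mu_k\rangle=(-\alpha_k,\ -\alpha_k-\kappa_k\delta_k),\\
b_k&=\langle\beta_k,\,-12\mu_k\rangle=(\beta_k,\ \beta_k-8\delta_k).
\end{align*}

These are floating point numbers. Indeed, $|\alpha_k-\mu_k|\le\delta_{k-1}\le2\rho^{k+2}$, so $\alpha_k$ and $\alpha_k+\kappa_k\delta_k$ are multiples of $\delta_k$ in $[\rho^k,2\rho^k)$. Also $8\delta_k<\beta_k<\rho^k$, so subtracting $8\delta_k$ from $\beta_k$ is exact.

From left to right, the points are $a_1,\dots,a_N,b_N,\dots,b_1$. They form two chains that approach the origin. We write
\[
T_k=\{a_j,b_j\mid j\ge k\},\qquad T'_k=T_k\setminus\{a_k\}.
\]
Lemma~\ref{lem:slopes} contains all the geometry we need.

\begin{lemma}\label{lem:slopes}
All slopes between points of $P$ are at most $1/(4\epsilon)$ in absolute value. For $1\le k\le N$ and every $u\in T_{k+1}$,
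\begin{enumerate}
\item[(a)] $|\sigma(a_k,u)-s_k|\le1$;
\item[(b)] $s_k-15\le\sigma(a_k,b_k)\le s_k-11$;
\item[(c)] $\sigma(u,b_k)<0$;
\item[(d)] $\sigma(u,b_k)\ge\sigma(a_k,b_{k-1})+8$ if $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compute with the \emph{ideal} $x$-coordinates $-\mu_k$ and $c_k\rho\mu_k$ in place of $-\alpha_k$ and $\beta_k$, leaving the $e$-coordinates unchanged. Write $u=\langle x,e\rangle$. We use the bounds
\[
24N\rho\le\tfrac3{16},\qquad c_k\rho\le\tfrac3{128},\qquad s_kc_k\rho\le18(N+1)^2\rho<2.6.
\]

For (a), we have $\sigma(a_k,u)-s_k=(e-s_kx)/(x+\mu_k)$. The denominator is at least $(1-\rho)\mu_k$. If $u=a_j$, the numerator is $(s_k-s_j)\mu_j\in[0,24N\rho\mu_k]$. If $u=b_j$, its absolute value is $(12+s_kc_j\rho)\mu_j\le21\rho\mu_k$. So the quotient is at most $\frac12$ in absolute value.

For (b), we have
\[
s_k-\sigma(a_k,b_k)=\frac{12+s_kc_k\rho}{1+c_k\rho}\in[11.7,\ 14.6].
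\]

For (c), we have $-\mu_k\le e<0$ and $x\le\rho\mu_k/2$. Hence
\[
0>\sigma(u,b_k)=\frac{-12\mu_k-e}{c_k\rho\mu_k-x}\ge-\frac{12}{(c_k-\frac12)\rho}.
\]

For (d), we have $\sigma(a_k,b_{k-1})=-(12-s_k\rho)/((c_k-2)\rho)$. Together with the previous bound this gives
\[
\sigma(u,b_k)-\sigma(a_k,b_{k-1})\ge\frac{18-s_kc_k\rho}{c_k^2\rho}\ge\frac{15}{9N^2\rho}>13.
\]

Every pair of points occurs in (a), (b) or (c), so all ideal slopes are at most $24/\rho$ in absolute value. The actual $x$-coordinates differ from the ideal ones by a relative amount of at most $\frac32\rho^2$. Any two distinct ideal $x$-coordinates satisfy $|x|+|x'|\le2|x-x'|$. Each slope therefore changes by a relative amount of at most $4\rho^2$. It keeps its sign and moves by at most $96\rho<1/20$, which preserves all claims.
\end{proof}

\subsection{Wrong Turn}

The whole blow-up comes from one family of incorrect side tests. Seen from $a_k$, the two coordinates of $a_{k+1}$ lie on opposite sides of a rounding boundary, so their small difference is magnified to a full unit in the last place. The factor $\frac43$ in $\mu_k$ keeps all later points away from rounding boundaries.

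\begin{lemma}\label{lem:wrong}
For $1\le k<N$, every point of $T'_{k+1}$ passes the edge $a_ka_{k+1}$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and $\kappa=\kappa_k$. Let $R$ round to the nearest multiple of $\delta$. We will see that no ties occur. For $v\in T_{k+1}$, both coordinates of $v-a_k$ lie in $[\rho^k,2\rho^k)$, so they are rounded to
\begin{equation}\label{eq:diff}
\bigl(\alpha_k+R(v_x),\ \alpha_k+\kappa\delta+R(v_y)\bigr).
\end{equation}

First let $v=a_{k+1}$. By the definition of $\alpha_{k+1}$, there is an integer $m$ with
\[
v_x=-(m+\tfrac12)\delta+\delta_{k+1},\qquad v_y=-(m+\tfrac12)\delta-(\kappa_{k+1}-1)\delta_{k+1}.
\]
Here $\kappa_{k+1}\ge16$ and $\kappa_{k+1}\delta_{k+1}\le16N\rho\delta<\delta$. Hence $R(v_y)=R(v_x)-\delta$.

Now let $v\in T'_{k+1}$. Put $i=j-1$ if $v=a_j$, and $i=j$ if $v=b_j$. In both cases $i\ge k+1$. The ideal $x$-coordinate of $v$ has the form $x^*=cg/3$, where $g=4\rho^{i+1}$ and $c$ is an integer not divisible by $3$. As $g$ and $\delta/2$ are powers of two, $x^*$ has distance at least $\frac13\min(g,\delta/2)$ from every multiple of $\delta/2$. Both coordinates of $v$ are within $9\delta_i$ of $x^*$, and
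\[
9\delta_i\le9\rho\delta<\delta/6,\qquad9\delta_i\le18\rho^{i+3}<g/3.
\]
No rounding boundary separates them from $x^*$, so $R(v_y)=R(v_x)$.

Scale by a power of two so that $\rho^k=1$ and $\delta=2\epsilon$. By~\eqref{eq:diff}, the side test for $u\in T'_{k+1}$ uses the rounded differences
\[
\hat X=(\xi,\ \xi+(\kappa-1)\delta),\qquad\hat Y=(\xi',\ \xi'+\kappa\delta)
\]
for $a_{k+1}-a_k$ and $u-a_k$. All four entries lie in $[1.33,1.34]$. We also have $|\xi-\xi'|\le\alpha_{k+1}+\beta_{k+1}+\delta\le\frac32\rho$. Therefore
\[
\hat X_x\hat Y_y-\hat X_y\hat Y_x=\delta\bigl(\xi+(\kappa-1)(\xi-\xi')\bigr)\ge\delta(1.33-24N\rho)>\delta.
\]
Both products lie in $[1,2)$, so rounding moves each by at most $\delta/2$. The first remains strictly larger, and $u$ passes.
\end{proof}

\subsection{Number of Calls}

We can now count. Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers, so that $f_N\in\Omega(1.27^{2N})$.

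\begin{theorem}\label{thm:exp}
Let $N\ge16$, $L=\lceil\log_2(8N^2)\rceil$ and $t\ge3L$. There is a set of $2N$ floating point inputs, with coordinates between $2^{-L(N+1)}$ and $1$ in absolute value, on which Algorithm~\ref{alg} makes at least $f_N$ calls and outputs one point at least $f_N$ times. This holds for every input order and every reduction, and also if comparisons are evaluated exactly.

In IEEE double precision, there are $128$ points on which the algorithm makes more than $10^{13}$ calls without overflow or underflow.
\end{theorem}

\begin{proof}[Proof sketch]
Exact Quickhull would walk down the two chains, choosing the pivots $a_2,b_2,a_3,b_3,\dots$ in turn. At each pivot $a_{k+1}$, Lemma~\ref{lem:wrong} creates a second copy of all remaining points. In that copy the next pivot is $a_{k+2}$, which produces an edge pointing backwards. The pivot over this edge is $b_{k+1}$, and the copy has then rejoined the walk. So there is a short way down and a long way down, as in the Fibonacci recurrence.
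\end{proof}

To make this precise, we follow four kinds of calls and ignore all others.

\begin{proof}
Take the set $P$ constructed above, and define
\begin{align*}
\mathsf A_k&=\Hull(T_{k+1},a_k,b_k),&
\mathsf C_k&=\Hull(T'_{k+1},a_k,a_{k+1}),\\
\mathsf B_k&=\Hull(T'_{k+1},a_{k+1},b_k),&
\mathsf D_k&=\Hull(\{b_{k+1}\}\cup T'_{k+2},a_{k+2},a_{k+1}).
\end{align*}
Letters (a)--(d) refer to Lemma~\ref{lem:slopes}. Apart from Lemma~\ref{lem:wrong}, every test below is decided by Lemma~\ref{lem:gap}. We start with two facts about side tests.
\begin{enumerate}
\item[(i)] All of $T_{k+1}$ passes $a_kb_k$, since $\sigma(a_k,u)\ge\sigma(a_k,b_k)+10$ by (a) and (b).
\item[(ii)] All of $T'_{k+1}$ passes $a_{k+1}b_k$. This edge has negative slope by (c), while $\sigma(a_{k+1},u)\ge s_{k+1}-15\ge9$ by (a) and (b).
\end{enumerate}
Since $p=a_1$ and $q=b_1$, fact (i) shows that the algorithm calls $\mathsf A_1$.

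\emph{$\mathsf A_k$ calls $\mathsf B_k$ and $\mathsf C_k$, for $k\le N-1$.}
The edge has slope at least $s_k-15=s_{k+1}+9$. The point $a_{k+1}$ is the left-most point of the set, and its slope to any other point of the set is at most $s_{k+1}+1$. So $a_{k+1}$ wins all its comparisons and is the pivot. Fact (ii) gives the call $\mathsf B_k$, and Lemma~\ref{lem:wrong} gives the call $\mathsf C_k$.

\emph{$\mathsf B_k$ calls $\mathsf A_{k+1}$, for $k\le N-2$.}
The point $b_{k+1}$ is the right-most point of the set. By (d), its slope to any other point of the set exceeds the slope of the edge by at least $8$. So $b_{k+1}$ is the pivot, and fact (i) gives the call $\mathsf A_{k+1}$.

\emph{$\mathsf C_k$ calls $\mathsf D_k$, for $k\le N-2$.}
The edge has slope at least $s_k-1=s_{k+2}+47$. The left-most point of the set is $a_{k+2}$. By (a), (b) and (c), its slope to any other point of the set is at most $s_{k+2}+1$. So $a_{k+2}$ is the pivot. The new edge $a_{k+2}a_{k+1}$ runs from right to left and has slope at least $s_{k+1}-1=s_{k+2}+23$. All remaining points therefore pass it, which gives the call $\mathsf D_k$.

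\emph{$\mathsf D_k$ calls $\mathsf B_{k+1}$, for $k\le N-2$.}
The edge runs from right to left and has slope greater than $8$. The right-most point of the set is $b_{k+1}$, and by (c) its slope to any other point of the set is negative. So $b_{k+1}$ is the pivot. By fact (ii), all of $T'_{k+2}$ passes $a_{k+2}b_{k+1}$, which gives the call $\mathsf B_{k+1}$.

Let $m_k$ be the number of times $\mathsf B_k$ is called. A call $\mathsf B_{k+1}$ arises from each call $\mathsf A_{k+1}$, and through $\mathsf C_k$ and $\mathsf D_k$ from each call $\mathsf A_k$. These are different nodes of the recursion tree, as their parents have different edges. Hence $m_1\ge1$, $m_2\ge2$ and
\[
m_{k+1}\ge m_k+m_{k-1}\qquad(2\le k\le N-2).
\]
It follows that $m_{N-1}\ge f_N$. Each call $\mathsf B_{N-1}$ outputs $b_N$. Every comparison that we used was evaluated correctly, so exact comparisons give the same calls.

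For double precision take $N=64$. Then $L=15$, $3L\le53$ and $f_{64}=10\,610\,209\,857\,723$. All coordinates and their non-zero differences lie between $2^{-975}$ and $1$ in absolute value. Multiplying the input by $2^{490}$ changes no test, and puts every non-zero product between $2^{-970}$ and $2^{980}$ in absolute value. This is within the normal range.
\end{proof}

\section{Numerical Stability of Disjoint Subproblems}

The first-match variant cannot take exponential time. However, it may send a contested point to the wrong edge, and there is then no second copy to fall back on. Theorem~\ref{thm:five} shows that no error bound linear in $\epsilon$ holds for this variant.

\begin{theorem}\label{thm:five}
For every $t\ge20$, there are five floating point inputs on which the first-match variant has forward error at least $\sqrt\epsilon/5$. This holds for every input order and every reduction, and also if comparisons are evaluated exactly.
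\end{theorem}

\begin{proof}
Let $\tau=2^{-\lceil(t+1)/2\rceil}$, so that $\theta:=\tau^2/\epsilon$ is $\frac12$ or $\frac14$, and $\tau\le2^{-11}$. From left to right, the points are
\[
p=(-1,-1),\quad w=(-\tau,-\tau),\quad r=\bigl(\tfrac{33}{32}\epsilon,\tfrac{31}{32}\epsilon\bigr),\quad u=\bigl(\tau,\tau-\tfrac34\epsilon\bigr),\quad q=(2\tau,\tau).
\]
We have $M=1$. The slopes from $p$ to $w$, $r$ and $u$ lie in $[-1,0]$. Up to a relative error of one percent,
\[
\sigma(p,q)\approx-\frac\theta\tau,\quad
\sigma(w,r)\approx-\frac1{16\tau},\quad
\sigma(r,u)\approx-\frac{11}{16\tau},\quad
\sigma(w,u)\approx-\frac3{8\tau}.
\]
Whenever we compare two slopes below, they differ by at least $1/(8\tau)\ge8$, so Lemma~\ref{lem:gap} applies.

The points $w,r,u$ all pass $pq$. Since $\sigma(w,r)>\sigma(p,q)>\sigma(r,u)$, the pivot is $r$. The differences $r-p$, $w-p$ and $u-p$ are rounded to
\[
(1+2\epsilon,\ 1),\qquad(1-\tau,\ 1-\tau),\qquad(1+\tau,\ 1+\tau).
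\]
We have $\fl((1+2\epsilon)y)>y$ for $y=1\pm\tau$. So both $w$ and $u$ pass $pr$, and neither is offered to $rq$. For $u$ this is a mistake.

Over $pr$ the pivot is $w$, because $\sigma(w,u)<\sigma(p,r)$. The point $u$ does not pass $pw$, as both computed products equal $\fl((1-\tau)(1+\tau))$. It does not pass $wr$ either, because $\sigma(w,u)<\sigma(w,r)$. So $\hat H=\{p,w,r,q\}$.

The linear function $2y-x$ is less than $\epsilon$ on $\hat H$, and equals $\tau-\frac32\epsilon$ at $u$. As $\tau\ge\sqrt\epsilon/2$, the distance from $u$ to $CH(\hat H)$ is at least $(\tau-3\epsilon)/\sqrt5\ge\sqrt\epsilon/5$.
\end{proof}

In double precision we have $\tau=2^{-27}$, all intermediate values are within range, and the error exceeds $3\cdot10^{-9}$. Theorem~\ref{thm:upper} shows that on inputs of bounded size, nothing worse can happen than this loss of half the digits.

\begin{theorem}\label{thm:upper}
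Modify Algorithm~\ref{alg} by removing contested points from $S_1$, $S_2$ or both, in any way. If all reductions have depth at most $\ell\ge1$, the forward error is at most $16\sqrt{\ell\epsilon}$.
\end{theorem}

\begin{proof}[Proof sketch]
Follow a point $u$ that is far from the computed hull. It sees the first edge under an angle of at least $\pi/4$. Each pivot is nearly as high as $u$, so it lies well outside this angle. One new edge is then seen under a larger angle, and the other clearly faces away from $u$. Thus $u$ is never contested and never discarded.
\end{proof}

\begin{proof}
If all points share a coordinate, then $p$ and $q$ span the hull. Otherwise, for the analysis only, we translate and scale the two axes so that the bounding box of $P$ is the unit square. This multiplies both sides of~\eqref{eq:test} by the same factor. So in the new coordinates, Lemma~\ref{lem:test} gives two facts, where $g=\sqrt2\gamma_3$.
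\begin{enumerate}
\item[(i)] A side test is correct for a point at distance more than $g$ from the line.
\item[(ii)] A comparison keeps a point at most $g$ lower than the one it discards. Hence the pivot is at most $\ell g$ lower than any point of the set.
\end{enumerate}
Suppose that $u\in P$ has distance $\Delta$ from $CH(\hat H)$, with $\Delta^2>20\ell\gamma_3$. Note that $\Delta\le\sqrt2$.

Call an edge $ab$ with $a,b\in\hat H$ \emph{facing} if $u$ is strictly to its left and $\angle aub\ge\pi/4$. The height $h$ of $u$ over a facing edge is at least $\Delta/\sqrt2$. Indeed, if the foot of the perpendicular from $u$ lies on the segment, then $h\ge\Delta$. Otherwise the triangle $aub$ has an obtuse angle of at most $3\pi/4$ at $a$ or $b$, and that vertex has distance at least $\Delta$ from $u$. As $\Delta/\sqrt2>g$, the point $u$ passes every facing edge.

We have $p_x=0$ and $q_x=1$, so the vertical line through $u$ meets the segment $pq$. All vertical distances are at most $1$, so
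\[
\angle puq\ge\arctan u_x+\arctan(1-u_x)\ge\pi/4.
\]
Thus one of $pq$ and $qp$ is facing, and by (i) the point $u$ passes only that one.

Now consider a call $\Hull(S,a,b)$ with $u\in S$ and $ab$ facing. Its pivot $r$ is in $\hat H$, so $r\ne u$. Put the origin at $u$, so that $a\times b>0$, and write $r=\lambda a+\nu b$. The height of $r$ is $(1-\lambda-\nu)h$, so (ii) gives
\[
\lambda+\nu\le\ell g/h\le2\ell\gamma_3/\Delta<\Delta/10.
\]
Assume $\lambda\ge\nu$. The other case is symmetric, with the roles of the two new edges exchanged.

By separation, there is a linear function $\phi$ of norm one with $\Delta\le\phi\le\sqrt2$ on $\hat H$. If $\nu\ge0$, then $\phi(r)\le\sqrt2(\lambda+\nu)<\Delta$, which is impossible. So $\nu<0$, and $\phi(r)\ge\Delta$ gives $\lambda\ge\Delta/\sqrt2$. From $|\nu|>\lambda-\Delta/10$ we obtain
\[
|\nu|\ge\Delta/2,\qquad\lambda\le2|\nu|.
\]

We have $r\times b=\lambda(a\times b)>0$, and $a=(r+|\nu|b)/\lambda$ lies in the cone spanned by $r$ and $b$. So $rb$ is facing.

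On the other hand $a\times r=\nu(a\times b)<0$, so $u$ is to the right of $ar$. Let $m=\max(\|a\|,\|b\|)$. As $\angle aub\ge\pi/4$, we have $\|b-a\|\ge m/\sqrt2$, and hence $a\times b=\|b-a\|h\ge m\Delta/2$. Also $\|r-a\|\le(1+3|\nu|)m$. The distance from $u$ to the line $ar$ is therefore
\[
\frac{|\nu|(a\times b)}{\|r-a\|}\ge\frac\Delta2\cdot\frac{|\nu|}{1+3|\nu|}\ge\frac{\Delta^2}{6\Delta+4}\ge\frac{\Delta^2}{12.5}>g.
\]
By (i), $u$ does not pass $ar$. So $u$ is not contested, and it enters a call with a facing edge and a smaller set.

This cannot continue forever, so $\Delta^2\le20\ell\gamma_3$ for every $u\in P$. Returning to the original coordinates multiplies distances by at most $2M$. The forward error is thus at most $2\sqrt{20\ell\gamma_3}\le16\sqrt{\ell\epsilon}$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

An error analysis cannot detect the behaviour of Theorem~\ref{thm:exp}. Every point of that input is output, so the forward error is zero. The recursion depth is at most $|P|$, as always. What grows is the width of the recursion, and removing duplicates from the output does not reduce it. Choosing pivots more carefully does not help either, since Theorems~\ref{thm:exp} and~\ref{thm:five} both hold with exact comparisons.

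What does help is to decide which edge is responsible for a point \emph{before} testing it. Let the \emph{split variant} use first match in line 2. In line 7, it tests a point against $ar$ only if the point lies lexicographically between $a$ and $r$, and against $rb$ only if it lies between $r$ and $b$. Dividing by coordinate is a standard idea, used for instance by Kirkpatrick and Seidel~\cite{Kirkpatrick}. The subproblems are disjoint, so the runtime is $O(|P|^2)$, and Lemma~\ref{lem:split} confirms that no digits are lost.

\begin{lemma}\label{lem:split}
The split variant has forward error at most $4\gamma_3$.
\end{lemma}

\begin{proof}
Apart from $p$ and $q$, a point $u$ is only tested against edges $ab$ whose endpoints it lies between. If $a_x=b_x$, then $u$ is on the segment. Otherwise put $X=b-a$ and $Y=u-a$, so that $|Y_x|\le|X_x|$. If the test is wrong, then by~\eqref{eq:test} the vertical distance from $u$ to the segment is
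\[
|X\times Y|/|X_x|\le\gamma_3(|Y_y|+|X_y|)\le4\gamma_3M.
\]
Let $u\notin\hat H$. It fails either $pq$ or a later edge of the upper chain, so it is at most $4\gamma_3M$ above $CH(\hat H)$. It also either passes $pq$ or fails an edge of the lower chain, so it is at most $4\gamma_3M$ below $CH(\hat H)$.
\end{proof}

This bounds the error in the hull of the output. It does not say that the output polygon is convex.

\section{Related and Future Work}

The closest work is that of Koopman and Scholz~\cite{KS}, from which we take the algorithm, the tests and the scaled distance. They bound the forward error in terms of the recursion depth and the error of the reductions. Our results do not contradict that bound. They show that the algorithm it concerns has no polynomial runtime bound, and that the bound does not carry over to the first-match variant.

The worst runtime we know of in earlier work on planar Quickhull is quadratic. Goodrich and Kitagawa~\cite{Goodrich}, building on older examples, obtain $\Omega(nh)$ time in exact arithmetic for $n$ points with $h$ hull vertices. Their points are exponentially spaced and fit in floating point numbers of $O(\log n)$ bits, and ours share both features.

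Kettner et al.~\cite{Kettner} study the geometry of the rounded orientation test, including the effect of rounding the differences that we exploit in Lemma~\ref{lem:wrong}. They use it to make an incremental hull algorithm give grossly wrong answers and a Delaunay algorithm loop forever. Theorem~\ref{thm:exp} describes a different failure: the algorithm terminates on every input and loses no point of ours, but its complexity changes from polynomial to exponential.

Numerically stable hull algorithms were given by Fortune~\cite{Fortune}, Li and Milenkovic~\cite{Li}, and Jaromczyk and Wasilkowski~\cite{Jaromczyk}. Evaluating both tests exactly, for instance by the methods of Shewchuk~\cite{Shewchuk}, rules out contested points altogether.

Disjointness matters in practice because fast implementations partition in place. VQhull~\cite{VQhull}, for example, extracts two subsets that are assumed to be disjoint. Our lower bounds are specific to the formulas of~\cite{KS}, with each operation rounded separately. We make no claim about VQhull, which arranges the side test differently, or about Qhull~\cite{Barber}, which merges facets.

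Three questions remain. First, our exponential input spans many orders of magnitude, and we do not know whether Algorithm~\ref{alg} can take superpolynomial time when all coordinates have comparable size. Second, Theorem~\ref{thm:five} uses that $ar$ is tested before $rb$. For the opposite order we have proved only the upper bound of Theorem~\ref{thm:upper}. Third, we do not know whether the factor $\sqrt\ell$ in that bound is necessary.

\section{Conclusion}

In exact arithmetic it makes no difference what Quickhull does with a point outside both new edges, because there is no such point. With the rounded tests of~\cite{KS}, this choice governs the worst case. Keeping the point in both subproblems allows $2^{\Theta(|P|)}$ calls, given $O(\log|P|)$ bits of precision and exponent. Keeping it in the first subproblem only gives a worst-case forward error of $\Theta(\sqrt\epsilon)$ on inputs of bounded size, and five points suffice to attain it.

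We therefore suggest selecting the edge by comparing coordinates with the pivot, and making a single side test per point. This keeps the runtime quadratic and the hull of the output accurate to $O(\epsilon)$.

\end{document}
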